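# Chaos at All Large Gains for an Open Set of Discrete-Time, Time-Delayed Lur'e Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable plant in feedback with a time delay, a washout filter, and a saturation is a simple model of a self-excited system. Its response has been expected to become periodic when the loop gain is large. This paper shows that the response can instead be robustly chaotic. For every sufficiently long delay, we construct a nonempty open set of stable plants for which, at every sufficiently large positive gain, the typical response has a positive Lyapunov exponent and approaches no periodic or almost periodic signal. For large bias, typical means almost every initial state in a ball whose radius is the gain. For arbitrary bias, it refers to a set of initial states of asymptotic density one. The proof uses a gain-independent test that compares the delay with the size of a burst. For generic plants with a dominant positive pole, positive residue, and terminating bursts, one inequality gives chaos for all large gains, and the reverse inequality gives periodic oscillations for most large gains.

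## I. Introduction

Flutter, thermoacoustic instability, and many biochemical rhythms are self-excited: a steady input sustains an unsteady output. Such behavior is often modeled by a Lur'e system, that is, a linear plant in feedback with a static nonlinearity.

Paredes, Islam, Kouba, and Bernstein [1] proposed a discrete-time, time-delayed Lur'e (TDL) model with five parts:

1. An asymptotically stable plant $G(z)=C(zI-A)^{-1}B$.
2. A delay of $d$ steps.
3. The washout filter $1-z^{-1}$.
4. A saturation, taken here to be $\operatorname{sat}(w)=\max\{-1,\min\{1,w\}\}$.
5. A bias $\beta$, scaled by the constant input $\alpha$, which also acts as the loop gain.

The closed-loop equations are
$$x_{k+1}=Ax_k+\alpha B(\beta+u_k),\qquad y_k=Cx_k, \tag{1}$$
$$w_k=y_{k-d}-y_{k-d-1},\qquad u_k=\operatorname{sat}(w_k). \tag{2}$$

A describing-function argument leads in [1] to the conclusion that the response converges to a periodic signal when the gain is large enough. The offset is given there as $\alpha\beta G(1)$. Periodicity at large gain is also a premise of the identification method in [2]. The later papers [3], [4] prove a weaker property: under suitable assumptions, the response is bounded and almost never converges.

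There is a good reason to expect periodicity. At large gain, the saturation acts like a relay, and a stable plant under relay feedback is a piecewise contraction. Periodic oscillations of such loops are studied in [5], and several generic families of piecewise contractions are known to be asymptotically periodic [6]–[8]. One might therefore hope to obtain periodicity by discarding a few exceptional plants, gains, and initial states.

The present paper shows that this is not possible in general. For every sufficiently long delay, Theorem 5.1 gives an open set of plants whose typical response is chaotic at *every* sufficiently large positive gain. When $|\beta|$ is large, this covers almost every initial state of norm at most $\alpha$, and the offset is close to $\alpha(\beta+\operatorname{sign}\beta)G(1)$.

The relay picture fails because the washout filter places each constant saturated regime exactly on the switching surface. The following informal computation shows how the delay turns this into expansion.

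**Example 1.1.** Let $a\in(0,1)$ be the slowest pole, and suppose that $u$ has been equal to $1$ for a long time. Then $w$ decays like $a^k$ until it takes a value $s\in[a,1)$. The loop cannot react for $d+1$ steps, during which $u_k\approx sa^k$. Suppose that the reaction is a short train of steps with $u_k=-1$, after which $u$ returns to $1$. This burst recharges the slow mode in proportion to
$$\mu=\sum_k a^{-k}(1-u_k)\approx\text{const}-(d+1)s.$$
The next value $s'$ of $s$ is proportional to $\alpha\mu a^N$, where $N$ is the waiting time. Hence
$$\left|\frac{\mathrm d\log s'}{\mathrm d\log s}\right|\approx\frac{(d+1)s}{\mu}.$$
The gain has dropped out, and bursts that are small relative to the delay give expansion. $\diamond$

Two difficulties remain. First, every transition between two burst patterns must also return and expand, since otherwise trajectories could leak to a periodic attractor. Second, a stable plant with such bursts must be shown to exist.

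Chaos at particular gains is not new; see [9] for a recent Lur'e example. Robust chaos in piecewise-linear maps is studied in [10]–[12], and the use of an induced map with an expanding cone follows that literature, in particular [11]. The reduction of a long passage to a circle map appears in other settings in [13]–[15]. The contributions here are the burst mechanism, the construction of the plants, and the resulting chaos on a whole half-line of gains.

Three limitations should be noted. Other attractors may coexist with the chaotic one. The plant order and the minimum delay are not estimated. Finally, Theorem 3.2 of [1] uses stability thresholds defined for delays above a plant-dependent bound, and we do not claim that our plants and delays meet that bound.

The paper is organized as follows. Section II analyzes bursts at large gain. Section III gives the test for chaos and its periodic counterpart. Section IV constructs plants to which the test applies. Section V presents the main result for the model with bias generation.

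Let $\mathbb N\triangleq\{0,1,\ldots\}$ and $(h*p)_k\triangleq\sum_{j=0}^k h_{k-j}p_j$. A sequence is *almost periodic* if it is a uniform limit of finite sums $\sum_i b_i\cos(\omega_ik+\varphi_i)$. It is *asymptotically (almost) periodic* if it differs from an (almost) periodic sequence by a sequence that tends to zero. Let $\mathcal G_n$ be the set of plants $N_G/D_G$, where $D_G$ is monic of degree $n$ and $\deg N_G<n$. We identify $\mathcal G_n$ with the coefficient space $\mathbb R^{2n}$ and use the controllable canonical realization.

## II. Bursts in the Time-Delayed Lur'e Model

Let $d\ge1$ and $\alpha>0$. With the state $X_k\triangleq(x_k,y_{k-1},\ldots,y_{k-d-1})$, (1) and (2) take the form
$$X_{k+1}=\mathcal AX_k+\alpha\mathcal B(\beta+u_k),\qquad w_k=\mathcal CX_k.$$
The loop transfer function is
$$H(z)\triangleq z^{-d}(1-z^{-1})G(z)=\sum_j h_jz^{-j},$$
where $h_j=0$ for $j\le d$ and $\sum_jh_j=0$. Define
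$$\bar X\triangleq(I-\mathcal A)^{-1}\mathcal B,\qquad Z_k\triangleq X_k-\alpha(\beta+1)\bar X,\qquad p_k\triangleq1-u_k\in[0,2].$$
Since $\mathcal C\bar X=H(1)=0$,
$$Z_{k+1}=\mathcal AZ_k-\alpha\mathcal Bp_k,\qquad w_k=\mathcal CZ_k.$$
These equations do not involve $\beta$. The first assumption concerns the slowest mode.

**(A1)** $D_G$ has a simple root $a\in(0,1)$, all of its other roots have magnitude less than $a$, and the residue of $G$ at $a$ is positive.

The residue of $H$ at $a$ is then negative. Hence $\mathcal A$ has right and left eigenvectors $\mathbf e$ and $\ell$ for $a$ such that $\mathcal C\mathbf e=\ell\mathbf e=1$ and $r\triangleq-\ell\mathcal B/a>0$. Write $Z_k=s_k\mathbf e+\xi_k$, where $\ell\xi_k=0$. There exist $\rho\in(0,1)$ and $M>0$, which can be chosen uniformly for nearby plants, such that $h_j=-a^j(r+O(\rho^j))$ and
$$w_k=s_0a^k+\mathcal C\mathcal A^k\xi_0-\alpha(h*p)_k, \tag{3}$$
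$$s_k=a^k\Big(s_0+\alpha r\sum_{j<k}a^{-j}p_j\Big), \tag{4}$$
$$\|\xi_k\|\le M(\rho a)^k\|\xi_0\|+M\alpha\sum_{j<k}(\rho a)^{k-j}|p_j|. \tag{5}$$

An *ideal burst* is a pair $(s,p)$, where $s\in[a,1]$ and $p\colon\mathbb N\to[0,2]$, such that $p_k=1-sa^k$ for $k\le d$ and, for $k>d$,
$$(h*p)_k>0\ \Longrightarrow\ p_k=2,\qquad (h*p)_k<0\ \Longrightarrow\ p_k=0.$$
If $k>d$ and $(h*p)_k=0$, then every value $p_k\in[0,2]$ is allowed. These ties describe the transitions between burst patterns. The second assumption says that all ideal bursts terminate.

**(A2)** There exists $K>d+1$ such that every ideal burst satisfies $(h*p)_k<0$ for all $k\ge K$.

Under (A2), every ideal burst has finite support, and thus $\sum_k(h*p)_k=0$. Some term of this sum is therefore positive, so that $p_k=2$ for some $k$. Define
$$\mu(p)\triangleq\sum_{k<K}a^{-k}p_k,\qquad \Lambda_-\triangleq\inf\frac{(d+1)s}{\mu(p)},\qquad \Lambda_+\triangleq\sup\frac{(d+1)s}{\mu(p)},$$
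where the extrema are over all ideal bursts. An integer $k>d$ is an *onset time* if some ideal burst satisfies $(h*p)_k\ge0$ and $(h*p)_j\le0$ for all $j<k$. Let $\nu$ be the number of onset times.

For a finite nonempty set $S\subset\mathbb N$, a *chain* of length $m$ is a sequence $j_0<\cdots<j_m$ in $S$ whose successive differences exceed $d$. Let $m(S)$ be the greatest length of a chain, and define
$$c_S\triangleq\sum a^{j_0-j_m}h_{j_1-j_0}\cdots h_{j_m-j_{m-1}},$$
where the sum is over all chains of length $m=m(S)$. If $m(S)=0$, then $c_S$ is the cardinality of $S$. The last assumption is a genericity condition.

**(A3)** $c_S\ne0$ for every finite nonempty $S\subset\mathbb N$.

**Lemma 2.1.** Almost every $G\in\mathcal G_n$ that satisfies (A1) also satisfies (A3).

**Proof.** As local coordinates, use $a$ and the coefficients of $N_G$ and $D_G/(z-a)$. Each $h_j$ is a polynomial in these coordinates, and thus so is $a^{\max S}c_S$. This polynomial is nonzero, since, at $G=1/(z-2)$ with $a=2$, we have $h_j>0$ for all $j>d$. There are countably many sets $S$. $\square$

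Bursts of the TDL model start in the convex set
$$\Sigma\triangleq\{s\mathbf e+\xi:\ \ell\xi=0,\ \ a-\varepsilon\le s\le1+\varepsilon,\ \ \|\xi\|\le\varepsilon,\ \ s+\mathcal C\xi<1\},$$
where $\varepsilon>0$ is small.

**Lemma 2.2.** Let $G$ satisfy (A1) and (A2). Then the following statements hold:

*i*) Let $G_i\to G$. Let $(s^i,p^i)$ be either ideal bursts of $G_i$, or the pairs $(s_0,p)$ of trajectories for $G_i$ that start in $\Sigma$, with $\varepsilon\to0$ and $\alpha\to\infty$ as $i\to\infty$. Then a subsequence converges termwise to an ideal burst of $G$.

*ii*) All plants near $G$ satisfy (A1) and (A2) with the same $K$. At $G$, $\Lambda_-$ is lower semicontinuous, and $\Lambda_+$ and $\nu$ are upper semicontinuous.

**Proof.** To prove *i*), take a termwise convergent subsequence with limit $(s,p)$. For $k\le d$, the definition or (3) gives $p_k=1-sa^k$. If $(h*p)_k\ne0$, then $(h^i*p^i)_k$ eventually has the same sign and is bounded away from zero. The definition or (3) then gives the required value of $p_k$.

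To prove *ii*), note that (A1) is an open condition. Choose $K_1>K$ such that $h_j<0$ for all $j>K_1-K$ and all nearby plants. By *i*), the ideal bursts of nearby plants satisfy $(h*p)_k<0$ for $K\le k\le K_1$. Since $p_1>0$, induction extends this inequality to all $k>K_1$. Semicontinuity now follows from *i*). $\square$

For the remainder of this section, fix $G$ satisfying (A1)–(A3). Each statement holds for all sufficiently small $\varepsilon$, all plants sufficiently close to $G$, and all $\alpha$ above a bound that depends on $\varepsilon$. The constants in $O(\cdot)$ are uniform in these quantities. The symbol $o(1)$ refers to the limit in which $\varepsilon\to0$, $\alpha\to\infty$, and the plant tends to $G$. The numbers $\Lambda_\pm$ and $\nu$ refer to $G$.

**Lemma 2.3.** There exist $\varepsilon_1>0$, independent of $\varepsilon$, and $s^*=s^*(\varepsilon)$ with the following property. If $s_0\ge s^*$ and $\|\xi_0\|\le\varepsilon_1s_0$, then $N\triangleq\min\{k:w_k<1\}$ satisfies
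$$N=\frac{\log s_0}{\log(1/a)}+O(1),\qquad Z_N\in\Sigma.$$

**Proof.** For $k\le N$, $Z_k=\mathcal A^kZ_0$. By (5), $\varepsilon_1$ can be chosen so that
$$|w_k-s_k|\le\tfrac12\rho^ks_k,\qquad s_k=a^ks_0,\qquad k\le N. \tag{6}$$
Hence $N$ is finite, and $w_N<1\le w_{N-1}$ yields
$$\frac{a}{1+\rho^{N-1}/2}\le s_N\le\frac1{1-\rho^N/2}.$$
This gives the estimate for $N$. Since also $\|\xi_N\|=O(\rho^N)$, it follows that $Z_N\in\Sigma$ if $s^*$ is large. $\square$

For $Z_0\in\Sigma$, the steps $0,\ldots,K-1$ form a *burst*. The burst is *regular* if $|w_k|\ge1$ for $d<k<K$, and *irregular* otherwise.

**Lemma 2.4.** Let $Z_0\in\Sigma$. Then the following statements hold:

*i*) $0<w_k<1$ for all $k\le d$.

*ii*) $(s_0,p_0,\ldots,p_{K-1})$ is within $o(1)$ of an ideal burst of $G$. If the burst is regular, then the ideal burst can be chosen to agree with it for $d<k<K$.

*iii*) There exists $N=\log\alpha/\log(1/a)+O(1)$ such that $u_k=1$ for $K\le k<N$ and $Z_N\in\Sigma$.

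**Proof.** Statement *i*) follows from (3) and the definition of $\Sigma$. Statement *ii*) follows from Lemma 2.2, since a sequence of regular bursts has a subsequence on which $(p_k)_{d<k<K}$ is constant.

To prove *iii*), fix $K_1>K$. Lemma 2.2, (A2), and (3) imply that $p_k=0$ for $K\le k\le K_1$. Since $p_1\ge(1-a)/2$, it follows from (4) and (5) that $s_{K_1}$ is of exact order $\alpha$ and that $\|\xi_{K_1}\|\le M'\rho^{K_1}s_{K_1}$, where $M'$ does not depend on $K_1$. Choose $K_1$ such that $M'\rho^{K_1}\le\varepsilon_1$, and apply Lemma 2.3 to $Z_{K_1}$. $\square$

Next, *label* each step according to whether $w_k\ge1$, $|w_k|<1$, or $w_k\le-1$. A step of the second kind is *linear*. The initial states with prescribed labels before step $k$ form a convex set, on which $Z_0\mapsto Z_k$ is affine. Its linear part is given by the variational equation
$$\dot Z_{j+1}=\mathcal A\dot Z_j-\alpha\mathcal B\dot p_j,$$
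where $\dot p_j=-\mathcal C\dot Z_j$ at linear steps and $\dot p_j=0$ otherwise. Note that (3)–(5) also hold for the dotted variables. Define the cone
$$\mathcal V\triangleq\{\dot s\mathbf e+\dot\xi:\ \ell\dot\xi=0,\ \dot s\ne0,\ \|\dot\xi\|\le\varepsilon|\dot s|\}.$$

**Lemma 2.5.** The following statements hold:

*i*) Fix $K'$, let $N\ge K'$, and suppose that the linear steps before $N$ form a nonempty set $S\subset[0,K')$. If $\dot s_0=1$ and $\|\dot\xi_0\|\le1$, then, with $m=m(S)$ and constants that depend on $K'$,
$$\dot s_N=-ra^N\alpha^{m+1}\big(c_S+O(\|\dot\xi_0\|+1/\alpha)\big),\qquad \|\dot\xi_N\|=O\big((\rho a)^N\alpha^{m+1}\big).$$

*ii*) Let $Z_0\in\Sigma$ and $\dot Z_0\in\mathcal V$, and let $N$ be as in Lemma 2.4. Then $\dot Z_N\in\mathcal V$. The *expansion factor* $(|\dot s_N|/s_N)/(|\dot s_0|/s_0)$ equals $(d+1)s_0/\mu(p)+o(1)$ if the burst is regular. Otherwise it is at least $c\alpha$, where $c>0$ is a constant.

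**Proof.** Let $\mathsf H\triangleq(h_{k-j})_{k,j\in S}$ and $b\triangleq(a^k+\mathcal C\mathcal A^k\dot\xi_0)_{k\in S}$. By (3), the restriction of $\dot p$ to $S$ satisfies $\dot p=-b+\alpha\mathsf H\dot p$. Since there is no chain of length $m+1$, $\mathsf H^{m+1}=0$. Therefore,
$$\dot p=-\sum_{i=0}^m\alpha^i\mathsf H^ib=O(\alpha^m),\qquad \sum_{k\in S}a^{-k}\dot p_k=-\alpha^m\big(c_S+O(\|\dot\xi_0\|+1/\alpha)\big).$$
Now (4) and (5) give *i*).

To prove *ii*), take $K'=K$. By (A3), the finitely many relevant numbers $c_S$ are bounded away from zero near $G$. Hence $\|\dot\xi_N\|=O(\rho^N)|\dot s_N|$, and thus $\dot Z_N\in\mathcal V$. For a regular burst, $S=\{0,\ldots,d\}$, $m=0$, and $c_S=d+1$. For an irregular burst, $S$ contains $0$ and an integer greater than $d$, and thus $m\ge1$. Dividing by $s_N=a^N(s_0+\alpha r\mu(p))$ gives both estimates. $\square$

An initial state is *captured* if there exists $N_0$ such that $Z_{N_0}\in\Sigma$ and the variation with $\dot Z_0=\mathbf e$ satisfies $\dot Z_{N_0}\in\mathcal V$. Note also that the *reflection* $(X,\beta,u)\mapsto(-X,-\beta,-u)$ maps solutions to solutions.

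**Definition 2.6.** Given a plant, a gain $\alpha$, and $\beta_0>0$, a property holds *typically* if both of the following conditions are met:

*a*) For every $|\beta|\ge\beta_0$, it holds for almost every $X_0$ with $\|X_0\|\le\alpha$.

*b*) For every $\beta\in\mathbb R$, it holds on a set of initial states whose relative volume in the ball $\|X_0\|\le R$ tends to $1$ as $R\to\infty$.

Henceforth, $\beta_0$ is the constant given by the following result.

**Lemma 2.7.** There exists $\beta_0$, depending only on $G$ and $d$, such that, for $\beta\ge\beta_0$, every $X_0$ with $\|X_0\|\le\alpha$ is captured. Furthermore, typically, the initial state or its reflection is captured.

**Proof.** Suppose that
$$\|\xi_0\|\le bs_0,\qquad s_0\ge b'\alpha. \tag{7}$$
Since $0\le p_j\le2$, (4) and (5) give $s_k\ge a^ks_0$ and $\|\xi_k\|/s_k=O(b\rho^k+a^{-k}/b')$. Given $b$, choose $K'$ and then $b'$ such that $\|\xi_{K'}\|\le\varepsilon_1s_{K'}$ and $s_{K'}\ge\alpha$. If $\alpha\ge s^*$, then Lemma 2.3 shows that the trajectory reaches $\Sigma$ at a time $N_0$ with no linear step in $[K',N_0)$. If there is no linear step before $K'$ either, then $\dot Z_{N_0}=a^{N_0}\mathbf e$, and the state is captured.

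Now $-\ell\bar X=ra/(1-a)>0$. Hence there exist a fixed $b$ and a $\beta_0$ such that (7) holds whenever $\|X_0\|\le\alpha$ and $\beta\ge\beta_0$. If such a state has linear steps before $K'$, then *i*) of Lemma 2.5 and (A3) give $\dot Z_{N_0}\in\mathcal V$ for large $\alpha$. This proves the first statement and, by reflection, condition *a*).

For condition *b*), fix $\alpha\ge s^*$ and $\beta$, and let $b$ be arbitrary. By (3), the states with a linear step before $K'$ lie in the finitely many slabs
$$|\mathcal C\mathcal A^kZ_0|\le1+2\alpha\sum_j|h_j|,\qquad k<K'.$$
Since $\mathcal C\mathcal A^k\mathbf e\ne0$, the relative volume of these slabs tends to zero. All other states that satisfy (7) are captured. As $b\to\infty$, the sets (7) fill the half-space $\ell X_0>0$ in asymptotic relative volume. Reflection covers the other half-space. $\square$

## III. A Test for Chaos at Large Gain

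The following result shows that the response is chaotic if every ideal burst is small relative to the delay.

**Theorem 3.1.** Let $d\ge1$, let $G$ satisfy (A1)–(A3), and assume that $\Lambda_->1$. Let $\eta\triangleq(1-a^d)/3$; if $\Lambda_->\nu$, one may instead take $\eta\triangleq a^{d+1}$. Then there exist a neighborhood $\mathcal U$ of $G$ and constants $\alpha_0>1$ and $c>0$ such that, for all plants in $\mathcal U$ and all $\alpha\ge\alpha_0$, the following statements hold typically:

*i*) For every almost periodic sequence $\tau$, $\ \limsup_{k\to\infty}|u_k-\tau_k|\ge\eta$.

*ii*) $y$ is not asymptotically almost periodic.

*iii*) The derivatives $\partial X_k/\partial X_0$ exist, and
$$\liminf_{k\to\infty}\frac1k\log\Big\|\frac{\partial X_k}{\partial X_0}\Big\|\ge\frac{c}{\log\alpha}.$$

**Proof.** The statements are invariant under reflection. By Lemma 2.7, it thus suffices to prove them for almost every captured state. Let $\nu'\triangleq1$ for the first choice of $\eta$ and $\nu'\triangleq\nu$ for the second, and fix $\Lambda_0\in(\nu',\Lambda_-)$. Assign the *weight* $1/\Lambda_0$ to a regular burst and $1/(c\alpha)$ to an irregular burst, where $c$ is given by Lemma 2.5. Each expansion factor is at least the reciprocal of the weight.

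The captured states form countably many convex sets, indexed by $N_0$ and the labels before $N_0$. Let $I$ be the intersection of one of these sets with a line parallel to $\mathbf e$. By Lemma 2.4, each trajectory from $I$ has bursts starting at times $N_0<N_1<\cdots$, where $N_{j+1}-N_j\le\bar N=O(\log\alpha)$.

A *cell of depth $j$* is a maximal subinterval of $I$ on which $N_0,\ldots,N_j$ and the labels of bursts $0,\ldots,j$ are constant. Its weight is the product of the weights of these bursts. Its *children* are the cells of depth $j+1$ that it contains. By *iii*) of Lemma 2.4, the number of children is bounded independently of $\alpha$.

On each child, $s_{N_{j+1}}$ is an affine function with values in $[0,2]$. By Lemma 2.5, its slope is at least a positive constant divided by the weight of the parent. Therefore,
$$\text{length of a cell}\ \le\ M_I\cdot\text{weight of the cell}, \tag{8}$$
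where $M_I$ does not depend on the cell.

Now fix an arbitrary sequence $\tau$ and integers $j\ge k_0\ge1$. Let $F$ be the set of points of $I$ such that
$$|u_k-\tau_k|<\eta\quad\text{for all }k_0\le k\le N_0+(j+1)\bar N.$$
We claim that, for $k_0\le l\le j$, a cell of depth $l-1$ has at most $\nu'$ children that meet $F$ and whose last burst is regular.

To prove the claim, note that the last bursts of all children lie in a common time window of length $O(1)$. For large $\alpha$, this window meets no other burst. On this window, the signals $u$ of two points of $F$ differ by less than $2\eta<2$. Hence two such children with the same starting time $N_l$ coincide, and it remains to count the starting times.

Suppose that $\eta=(1-a^d)/3$ and that two starting times differ. At step $d$ of the later burst, one signal lies in $(0,a^d+o(1)]$, and the other equals $\pm1$. They differ by more than $2\eta$, which is impossible.

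Suppose instead that $\eta=a^{d+1}$. On the window, each signal takes values in $\{-1\}\cup[a^{d+1}-o(1),1]$, and the gap between these two sets exceeds $2\eta$. Hence the first step at which $u_k=-1$ is the same for all of the children under consideration. By *ii*) of Lemma 2.4, this step exists, and its distance from $N_l$ is an onset time of $G$. There are thus at most $\nu$ starting times, which proves the claim.

Consequently, the total weight of the children that meet $F$ is at most $\gamma$ times the weight of the parent, where $\gamma\triangleq\nu'/\Lambda_0+O(1/\alpha)<1$. It follows from (8) that
$$\operatorname{length}(F)\le M'\gamma^j, \tag{9}$$
where $M'$ depends on neither $\tau$ nor $j$.

To prove *i*), suppose that it fails for some state. Then there exist integers $q,k_0\ge1$, rational numbers $b_i$, $\varphi_i$, and $\eta'<\eta$, and frequencies $\omega\in[0,2\pi]^q$ such that
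$$\Big|u_k-\sum_{i=1}^qb_i\cos(\omega_ik+\varphi_i)\Big|\le\eta'\quad\text{for all }k\ge k_0. \tag{10}$$
There are countably many choices of all parameters other than $\omega$. Fix one such choice. By compactness, the states that satisfy (10) for some $\omega$ form a closed set.

On the horizon $k\le N_0+(j+1)\bar N$, rounding $\omega$ to a grid with $O(j^q)$ points changes the sum in (10) by less than $\eta-\eta'$. By (9), the closed set meets $I$ in a set of length $O(j^q\gamma^j)$ for every $j$, and thus of length zero. Fubini's theorem yields *i*).

To prove *ii*), note that, if $y$ is asymptotically almost periodic, then so is $w$. By the Weierstrass approximation theorem, so is $u=\operatorname{sat}(w)$, which contradicts *i*).

To prove *iii*), discard the boundaries of the countably many convex sets defined by finite sequences of labels. These boundaries have measure zero. At the remaining states, the derivatives exist and satisfy the variational equation. Lemma 2.5 shows that $\|\dot Z_{N_j}\|$ is at least a positive constant times $\Lambda_0^j$. For $N_{j-1}\le k\le N_j$, the ratio $\|\dot Z_{N_j}\|/\|\dot Z_k\|$ is bounded independently of $j$. Hence the lower limit in *iii*) is at least $(\log\Lambda_0)/\bar N$. $\square$

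The next result shows that the threshold $1$ in Theorem 3.1 is the right one. The first half of its proof uses the counting and transversality argument for piecewise contractions in [8].

**Proposition 3.2.** Let $d\ge1$, let $G$ satisfy (A1)–(A3), assume that $\Lambda_+<1$, and let $\delta>0$. Then there exists a compact set $W\subset[0,1]$ of measure at least $1-\delta$ such that, for all sufficiently large $\alpha$ with $\log_a\alpha\in W+\mathbb Z$, $y$ is typically asymptotically periodic.

**Proof.** We use the coordinate $t\triangleq\log_as\in[0,1]$. Let $E$ consist of $0$, $1$, and all $t$ for which some ideal burst has $(h*p)_k=0$ with $k>d$. At the first such $k$, the terms $p_{d+1},\ldots,p_{k-1}$ lie in $\{0,2\}$. With these terms fixed, $(h*p)_k$ is affine in $s$ with slope $-a^kc_S\ne0$, where $S=\{0,\ldots,d,k\}$. Hence $E$ is finite.

Index by $i=1,\ldots,q$ the tails $(p_k)_{k>d}$ with values in $\{0,2\}$ that occur in ideal bursts. Tail $i$ occurs for $t$ in a closed interval $I_i$, which may be a point. Each $t\notin E$ lies in exactly one $I_i$. On $I_i$, define $F_i(t)\triangleq\log_a(r\mu(p))$, and extend $F_i$ continuously to $\mathbb R$ by constants. Its difference quotients lie in $[-\Lambda_+,0]$.

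For $\omega\in[0,1]$, a *path* of length $j$ is a sequence $t_0,\ldots,t_j\in[0,1]$ such that, for all $l<j$,
$$t_l\in I_{i_l},\qquad t_{l+1}=\omega+F_{i_l}(t_l)+n_l,\qquad n_l\in\mathbb Z.$$
Its *itinerary* is $(i_l,n_l)_{l<j}$. For a fixed itinerary of length $j\ge1$, induction shows that $t_j$ is $\Lambda_+^j$-Lipschitz in $t_0$ and has difference quotients in $[1-\Lambda_+,1]$ with respect to $\omega$. In particular, only countably many $\omega$ admit a path of positive length from $E$ to $E$.

Let $\omega_0$ be any other value, and choose $m$ such that $2q\Lambda_+^m<1$. At $\omega_0$, a path visits $E$ at most once. Hence the paths from a given point have at most $2q$ itineraries of length $m$. By compactness, there exists $\theta>0$ such that the same bound holds jointly for all paths that have $|\omega-\omega_0|<\theta$ and start in a given interval of length $\theta$.

Now restrict $\omega$ to $|\omega-\omega_0|<\theta/4$. Paths with a common long itinerary then end in an interval of length $\theta$. There are thus $O((2q)^{j/m})$ itineraries of length $j$. For each of them, the values of $\omega$ for which a path ends in $E$ lie in a set of measure $O(\Lambda_+^j)$.

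It follows that, for almost every $\omega$, there exists $j$ such that no path of length $j$ ends in $E$. This condition is open in $\omega$ and persists when $j$ increases. We can therefore choose a compact set $W$ of measure at least $1-\delta$, an integer $j$, and $\theta'>0$ such that, for $\omega\in W$, all paths of length $j$ end at distance greater than $2\theta'$ from $E$.

Next, let $\log_a\alpha\in W+\mathbb Z$, and consider a captured trajectory. By (4) and Lemma 2.4, $j$ consecutive regular bursts follow a path up to an error $o(1)$. The next burst then starts at distance greater than $\theta'$ from $E$, and is thus regular by Lemma 2.2 and (3). By induction, the same is true of all later bursts. Then (3) and (6) show that $w_k$ stays a fixed distance from $\pm1$. Hence the labels up to the next return are constant on balls of a fixed radius about these returns to $\Sigma$.

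For a regular burst and an arbitrary variation, (4) and (5) give
$$\frac{|\dot s_N|}{s_N}\le(\Lambda_++o(1))\frac{|\dot s_0|}{s_0}+O(\|\dot\xi_0\|),\qquad \|\dot\xi_N\|=O(\rho^N)\|\dot Z_0\|.$$
Thus, for a suitable constant $M_1$ and a small enough radius, the return map uniformly contracts these balls in the metric $|\log s-\log s'|+M_1\|\xi-\xi'\|$. By compactness, there are two returns as close together as desired. The iterate that takes the first to the second maps the ball about the first into itself. The trajectory therefore converges to a periodic orbit.

Finally, consider the points of an interval $I$, as in the proof of Theorem 3.1, that never have $j$ consecutive regular bursts. Each regular expansion factor is bounded below by a positive constant, and each irregular factor is at least $c\alpha$. As in (8), the cells of depth $l$ that contain such points have total length $O(M_2^l\alpha^{-\lfloor l/j\rfloor})$, where $M_2$ does not depend on $\alpha$. For large $\alpha$, this tends to zero as $l\to\infty$. Fubini's theorem and Lemma 2.7 complete the proof. $\square$

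Since every ideal burst takes the value $2$, $\Lambda_+<(d+1)/2$. Hence the test can indicate chaos only if $d\ge2$.

## IV. Plants with Short Bursts

We first design a continuous-time impulse response with delay $T$. It answers a small ramp with eight pulses of total length $16$, regardless of $T$, and then produces no further pulses. We say that a function *has the sign of* an open set $J$ on an interval if, on that interval, it is positive in $J$ and negative outside the closure of $J$.

**Lemma 4.1.** Let $T\ge13$ be an integer, and define
$$L\triangleq2T+5,\qquad \mathcal I\triangleq\{0,T+2\}+\{0,L,3L,4L\},\qquad J\triangleq\bigcup_{i\in\mathcal I}(T+3+i,\ T+5+i).$$
Then there exists a compactly supported step function $\phi$, vanishing on $(-\infty,T)$, such that the following statements hold:

*i*) $\int\phi>0$, and $\phi\le0$ on $[11L,\infty)$.

*ii*) $\phi$ equals $-1$, $1$, $2$, and $-2$ on $[T,T+1)$, $[T+1,T+2)$, $[T+2,T+3)$, and $[T+3,2T+4)$, respectively.

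*iii*) $R(t)\triangleq\int_0^T\phi(t-t')\,t'\,\mathrm dt'$ has the sign of $J$ on $(T,2T+4]$.

*iv*) $Y\triangleq\phi*1_J$ has the sign of $J$ on $(2T+3,17L]$.

**Proof.** Let $\phi=f_j$ on $[T+j,T+j+1)$, and write $f(\zeta)\triangleq\sum_{j\ge0}f_j\zeta^j$. Define
$$Q(\zeta)\triangleq(1+\zeta)(1+\zeta^{T+2})(1+\zeta^L)(1+\zeta^{3L}).$$
The function $Y$ is continuous, is affine between consecutive integers, and vanishes at $2T+3$. Furthermore, $Y_m\triangleq Y(2T+4+m)$ is the coefficient of $\zeta^m$ in $Qf$. Hence *iv*) holds if, for $0\le m\le17L$,
$$Y_m>0\ \text{ if } m+T\in\mathcal I,\qquad Y_m=0\ \text{ if } m+T\pm1\in\mathcal I,\qquad Y_m<0\ \text{ otherwise}. \tag{11}$$

Statement *ii*) prescribes $f_0,\ldots,f_{T+3}$. These values give
$$(Y_0,\ldots,Y_{T+3})=(-1,0,3,0,-4,\ldots,-4,-5,-4),$$
in agreement with (11). Since $Y_m$ equals $f_m$ plus terms involving only earlier coefficients, we can choose $f_{T+4},\ldots,f_{17L}$ in turn so that (11) holds. For $m\ge5L$, (11) requires only that $Y_m<0$, and we take $f_m<0$. Set $f_m=0$ for $m>17L$.

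It remains to make $\int\phi=f(1)$ positive. For this purpose, define
$$P(z)\triangleq16z-32z^2+57z^3-56z^4+55z^5-63z^6+45z^7-27z^8+18z^9-9z^{10}.$$
Then $P(1)=4$, and direct multiplication gives
$$\tilde P(z)\triangleq(1+z)^2(1+z^3)P(z)=16z+9z^3+42z^4-26z^{10}-9z^{15}.$$
Since $L$ is odd,
$$\tilde f(\zeta)\triangleq\zeta^{-T}\,\frac{1+\zeta^L}{1+\zeta}\,P(\zeta^L)$$
is a polynomial. It is divisible by $\zeta^{T+5}$, has degree less than $11L-T$, and satisfies
$$\tilde f(1)=4,\qquad Q(\zeta)\tilde f(\zeta)=\zeta^{-T}(1+\zeta^{T+2})\tilde P(\zeta^L).$$
The positive coefficients of $Q\tilde f$ occur only at exponents $m$ with $m+T\in\mathcal I$. The negative ones occur only at exponents $m>5L$. Adding a large positive multiple of $\tilde f$ to $f$ thus preserves *ii*) and (11) and yields *i*).

To prove *iii*), note that, by *ii*), $R(T+\sigma)$ equals
$$-\tfrac12\sigma^2,\qquad \tfrac12(\sigma-2)^2-1,\qquad (\sigma-2)^2-1,\qquad -(\sigma-3)(\sigma-5)$$
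on $[0,1]$, $[1,2]$, $[2,3]$, and $[3,T]$, respectively. For $\sigma\in[T,T+4]$, *ii*) gives $R(T+\sigma)\le-T^2+12T<0$. Since the second interval of $J$ starts at $2T+5$, *iii*) follows. $\square$

The positive integral of $\phi$ can now be canceled by a slow negative exponential. This produces both the washout zero and the dominant pole. Note that the resulting plant order does not depend on the delay.

**Theorem 4.2.** Let $T\ge13$ be an integer, and let $\delta>0$. Then there exist $n$ and $d_0$ such that, for every $d\ge d_0$, there exists $G\in\mathcal G_n$ that satisfies (A1)–(A3) and
$$|\Lambda_\pm-T/32|<\delta,\qquad a^{d+1}>1-\delta,\qquad \nu\le4.$$
Furthermore, $N_G$ and $D_G$ are coprime, and $G$ has no zeros on the unit circle.

**Proof.** By Lemmas 2.1 and 2.2, an arbitrarily small perturbation provides (A3) and the last statement while preserving the other conclusions. We therefore prove only the other conclusions.

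Let $\phi$ be given by Lemma 4.1, and let $\lambda\in(0,1)$ be small. The function $\zeta\mapsto\phi(T-\log\zeta)/\zeta$ vanishes near zero and is bounded and piecewise continuous on $[0,1]$. It can thus be approximated from below, in $L^1$, by polynomials. Hence there exist $n$ and a linear combination $\psi$ of the functions $e^{-i(t-T)}$, $1\le i<n$, such that
$$\psi\le\phi\ \text{ on }[T,\infty),\qquad \int_T^\infty(\phi-\psi)\le\lambda.$$
For small $\lambda$, $\kappa\triangleq\int_T^\infty\psi$ is positive. Define $\phi_\lambda(t)\triangleq0$ for $t<T$ and
$$\phi_\lambda(t)\triangleq\psi(t)-\kappa\lambda e^{-\lambda(t-T)},\qquad t\ge T.$$
Then $\int\phi_\lambda=0$ and $\phi_\lambda<\phi$ on $[T,\infty)$. Moreover, $\phi_\lambda\to\phi$ in $L^1[0,17L]$ as $\lambda\to0$.

Let $\Delta\triangleq T/d$, and choose $d_0=d_0(\lambda)$ such that
$$\Delta(1+\sup|\phi_\lambda|)\le\lambda^2\quad\text{for all }d\ge d_0. \tag{12}$$
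Let $G$ have the impulse response $g_j\triangleq\int_T^{T+j\Delta}\phi_\lambda$, and let $a\triangleq e^{-\lambda\Delta}$. Then $g_j$ equals $\kappa a^j$ plus a linear combination of the sequences $e^{-ij\Delta}$, $1\le i<n$. Hence $G\in\mathcal G_n$ satisfies (A1), and
$$h_j=\int_{(j-1)\Delta}^{j\Delta}\phi_\lambda.$$
Identify a sequence $p$ with the function that equals $p_j$ on $[j\Delta,(j+1)\Delta)$. Then $(h*p)_k=(\phi_\lambda*p)(k\Delta)$.

All limits below are taken as $\lambda\to0$ and are uniform over $d\ge d_0(\lambda)$ and over all ideal bursts. Let $\mathcal P(t_0)$ be the following assertion.

> For each $\theta>0$ and all sufficiently small $\lambda$, if $k\ge d+2$, $k\Delta\le t_0$, and $k\Delta$ is at distance at least $\theta$ from the boundary of $J$, then $(h*p)_k$ is positive if $k\Delta\in J$ and negative otherwise.

We first prove $\mathcal P(2T+7/2)$. If $k\ge d+2$ and $k\Delta\le T+1$, then $h_j\le0$ for all $j\le k$, and thus $(h*p)_k\le h_{k-1}p_1<0$.

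Next, write $p=p'+p''$, where $p'$ consists of the terms with index at most $d+1$. On $[0,T)$, $p'(t)=\lambda t+O(\lambda^2)$. By (12), the terms with indices $d$ and $d+1$ contribute at most $4\lambda^2$ to $|\phi_\lambda*p'|$. Therefore,
$$\lambda^{-1}\phi_\lambda*p'\to R\quad\text{uniformly on }[0,2T+4].$$
Since $\phi_\lambda*p''=0$ on $[0,2T]$, *iii*) of Lemma 4.1 yields $\mathcal P(2T)$.

In particular, $p''=0$ on $[0,T+5/2]$. Since $\phi_\lambda\le0$ on $(-\infty,T+1)$, it follows that $\phi_\lambda*p''\le0$ on $[0,2T+7/2]$. As $R<0$ on $[2T,2T+7/2]$, $\mathcal P(2T+7/2)$ holds.

Now suppose that $\mathcal P(t_0)$ holds, where $2T+7/2\le t_0<17L$, and let $t_1\triangleq\min\{t_0+T,17L\}$. Then $p\to2\cdot1_J$ in $L^1[0,t_0]$. For $t\le t_1$,
$$|(\phi_\lambda*p)(t)-2Y(t)|\le2\|\phi_\lambda-\phi\|_{L^1[0,17L]}+\sup|\phi|\ \|p-2\cdot1_J\|_{L^1[0,t_0]}\to0.$$
Statement *iv*) of Lemma 4.1 thus yields $\mathcal P(t_1)$. After finitely many repetitions, $\mathcal P(17L)$ holds.

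Since $J\subset(0,5L+2)$, it follows that $(h*p)_k<0$ for $5L+3\le k\Delta\le17L$. Furthermore, $\phi_\lambda<0$ on $[11L,\infty)$, and $p_1>0$. Induction on $k$ therefore gives $(h*p)_k<0$ for all $k\Delta>17L$, which proves (A2).

In addition, $p\to2\cdot1_J$ in $L^1$, and $a^{-k}\to1$ uniformly on the support of $p$. Hence
$$\Delta\,\mu(p)\to32,\qquad \Delta(d+1)s\to T,\qquad a^{d+1}\to1,$$
which gives the estimates for $\Lambda_\pm$ and $a^{d+1}$.

Finally, we count the onset times. For $k\le2d+1$, $(h*p)_k=\sum_{j\ge0}h_{k-j}(1-sa^j)$. Let $\Gamma_k$ be the value of this sum at $s=1$. Its value at $s=a$ is $\Gamma_{k+1}$, and thus $(h*p)_k$ lies between $\Gamma_k$ and $\Gamma_{k+1}$. Moreover, for $|k\Delta-T-3|\le1/2$,
$$\frac{\Gamma_{k+1}-\Gamma_k}{1-a}=\sum_{j\ge0}h_{k-j}a^j=\int_0^{k\Delta}\phi+o(1)\ge1+o(1).$$
Hence $\Gamma$ is strictly increasing on this window.

Let $k_1$ be the first index in the window with $\Gamma_{k_1}\ge0$. By $\mathcal P(2T)$, $k_1$ exists, and $k_1\Delta\to T+3$. Every ideal burst satisfies $(h*p)_k<0$ for $d+2\le k\le k_1-2$, and $(h*p)_{k_1+1}>0$. Every onset time thus belongs to $\{d+1,k_1-1,k_1,k_1+1\}$. Fixing a sufficiently small $\lambda$ completes the proof. $\square$

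**Example 4.3.** Take $\delta<1/32$ in Theorem 4.2. For $13\le T\le31$, $\Lambda_+<1$, and Proposition 3.2 shows that the typical response is asymptotically periodic for most large gains. For $T\ge33$, $\Lambda_->1$, and Theorem 3.1 shows that it is chaotic for all large gains. Hence both outcomes of the test occur. $\diamond$

## V. Chaos in the Model with Bias Generation

We now combine Sections III and IV. Recall from Definition 2.6 that a property holds typically if it holds for almost every $\|X_0\|\le\alpha$ whenever $|\beta|\ge\beta_0$, and on a set of asymptotic density one for every $\beta$.

**Theorem 5.1.** Let $\eta\in(0,1)$. Then there exist $n$ and $d_0$ with the following property. For every delay $d\ge d_0$, there exist constants $\alpha_0>1$ and $\beta_0,c,M>0$ and a nonempty open set $\mathcal U\subset\mathcal G_n$ of asymptotically stable plants, with no pole-zero cancellations and no zeros on the unit circle, such that, for all $G\in\mathcal U$ and all $\alpha\ge\alpha_0$, the following statements hold for (1), (2):

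*i*) Typically, $y$ is not asymptotically almost periodic, and every almost periodic sequence $\tau$ satisfies
$$\limsup_{k\to\infty}|u_k-\tau_k|\ge\eta.$$

*ii*) Typically,
$$\liminf_{k\to\infty}\frac1k\log\Big\|\frac{\partial X_k}{\partial X_0}\Big\|\ge\frac c{\log\alpha}.$$

*iii*) For all $|\beta|\ge\beta_0$ and all $\|X_0\|\le\alpha$,
$$\limsup_{k\to\infty}\Big|\frac1k\sum_{j<k}y_j-\alpha(\beta+\operatorname{sign}\beta)G(1)\Big|\le\frac{M\alpha}{\log\alpha}.$$

**Proof.** Apply Theorem 4.2 with $T=160$ and $\delta=1-\eta$. The resulting plant satisfies $\Lambda_->4\ge\nu$ and $a^{d+1}>\eta$. Theorem 3.1 gives *i*) and *ii*) on a neighborhood $\mathcal U$ of this plant. We take $\mathcal U$ small enough that stability and the conditions on zeros persist.

To prove *iii*), assume by reflection that $\beta\ge\beta_0$. By Lemma 2.7, the initial state is captured. By Lemma 2.4, each return to $\Sigma$ takes $\log\alpha/\log(1/a)+O(1)$ steps, at most $K$ of which have $u_j\ne1$. Hence all limit points of $\frac1k\sum_{j<k}u_j$ are within $O(1/\log\alpha)$ of $1$. Since $x$ is bounded, averaging (1) gives
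$$\frac1k\sum_{j<k}y_j-\alpha G(1)\Big(\beta+\frac1k\sum_{j<k}u_j\Big)\to0,$$
which implies *iii*). $\square$

Since $|u_k|\le1$, the zero signal approximates $u$ with error at most $1$. Statement *i*) thus says that, in asymptotic peak error, no sum of sinusoids improves on the zero signal by more than $1-\eta$. Since $G(1)\ne0$, *iii*) shows that the offset differs from $\alpha\beta G(1)$ by a quantity of the order of the gain.

## VI. Conclusions and Future Extensions

Large gain does not force the TDL model to oscillate periodically. For every sufficiently long delay, an open set of stable plants has a typically chaotic response at all sufficiently large positive gains. The washout filter repeatedly returns the loop to the corner of the saturation, and the delay amplifies small differences in how the corner is crossed. Increasing the gain lengthens the pauses between bursts but does not remove this amplification.

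Under (A1)–(A3), the ratio $(d+1)s/\mu(p)$ separates the two behaviors whenever it stays on one side of $1$. The case $\Lambda_-\le1\le\Lambda_+$ is not settled here. It would also be useful to find the smallest delay and plant order that permit robust chaos at all large gains, and to decide whether such a plant can be free of stable periodic orbits. Finally, the proof uses the fact that the saturation is constant outside a bounded interval, and thus tanh and atan require a separate analysis.

## References

[1] J. Paredes, S. A. U. Islam, O. Kouba, and D. S. Bernstein, "A discrete-time, time-delayed Lur'e model with biased self-excited oscillations," arXiv:2003.03420, 2020.

[2] J. Paredes and D. S. Bernstein, "Identification of self-excited systems using discrete-time, time-delayed Lur'e models," arXiv:2004.14488, 2020.

[3] J. A. Paredes, S. A. U. Islam, O. Kouba, and D. S. Bernstein, "Self-excited dynamics of discrete-time Lur'e systems," arXiv:2109.12732, 2021.

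[4] J. Paredes, O. Kouba, and D. S. Bernstein, "Self-excited dynamics of discrete-time Lur'e models with affinely constrained, piecewise-C¹ feedback nonlinearities," arXiv:2307.03851, 2023.

[5] K. Tong, C. Grussler, and M. S. Chong, "Self-sustained oscillations in discrete-time relay feedback systems," arXiv:2504.05941, 2025.

[6] H. Bruin and J. H. B. Deane, "Piecewise contractions are asymptotically periodic," *Proc. Amer. Math. Soc.*, vol. 137, pp. 1389–1395, 2009.

[7] A. Nogueira, B. Pires, and R. A. Rosales, "Asymptotically periodic piecewise contractions of the interval," arXiv:1310.5784, 2013.

[8] J. P. Gaivão and B. Pires, "Multi-dimensional piecewise contractions are asymptotically periodic," arXiv:2405.08444, 2024.

[9] V. Citro, G. Petrillo, and D. Sornette, "Chaos without local spectral instability in a kicked oscillator," arXiv:2611.15525, 2026.

[10] S. Banerjee, J. A. Yorke, and C. Grebogi, "Robust chaos," *Phys. Rev. Lett.*, vol. 80, pp. 3049–3052, 1998.

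[11] P. A. Glendinning and D. J. W. Simpson, "Chaos in the border-collision normal form: A computer-assisted proof using induced maps and invariant expanding cones," arXiv:2108.05999, 2021.

[12] I. Ghosh and D. J. W. Simpson, "Robust chaos in $\mathbb R^n$," arXiv:2410.22563, 2024.

[13] D. V. Turaev and L. P. Shilnikov, "Blue sky catastrophes," *Dokl. Math.*, vol. 51, pp. 404–407, 1995.

[14] Q. Wang and L.-S. Young, "From invariant curves to strange attractors," *Comm. Math. Phys.*, vol. 225, pp. 275–304, 2002.

[15] D. J. W. Simpson, "The structure of mode-locking regions of piecewise-linear continuous maps: II. Skew sawtooth maps," arXiv:1612.03968, 2016.
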